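# Generic weights give strong convergence of the Krasnoselskii-type subgradient extragradient algorithm for regular, strictly feasible problems with linear inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $E$ be a uniformly smooth and 2-uniformly convex real Banach space. The Krasnoselskii-type subgradient extragradient algorithm of Chidume and Nnakwe averages countably many maps with fixed weights, and their theorem gives weak convergence. We ask whether the weights alone can force convergence in norm. We take the maps to be generalized projections onto half-spaces. We assume that the variational inequality is boundedly regular and that a relative interior point of its solution set satisfies every inequality strictly. In a separable Hilbert space, a dense $G_\delta$ set of weights then gives strong convergence from every starting point. In $E$, the same holds for each fixed starting point, provided that the subgradient extragradient step is continuous. Weak continuity of the duality map is not needed. Without the variational inequality, the results cover Cimmino's method for every strictly feasible countable system. In that case the weights and the relaxation parameter can also place the limit arbitrarily near the generalized projection of the starting point. Finally, no sequence of weights works for all strictly feasible systems in $l_2$, and for one such system the weights that fail are dense.

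**MSC:** 47H09; 47J20; 47J25; 54E52; 90C25

**Keywords:** Subgradient extragradient algorithm; Convex feasibility problem; Cimmino's method; Strong convergence; Baire category

## 1 Introduction

Throughout, $E$ is a uniformly smooth and 2-uniformly convex real Banach space with normalized duality map $J$, and $\Pi_P$ is the generalized projection onto a closed convex set $P$. For a nonempty closed convex set $C\subset E$ and a map $f:E\to E^*$, put
$$\mathrm{VI}(f,C)=\{v\in C:\langle y-v,f(v)\rangle\ge0\ \text{ for all }y\in C\}.$$
We seek a point of this set that also lies in each of the half-spaces
$$H_i=\{x\in E:g_i(x)\le0\},\qquad g_i(x)=\langle x,a_i\rangle-b_i,\qquad \|a_i\|=1,\quad i\ge1. \tag{1.1}$$

In a Hilbert space, the classical parallel method for (1.1) is that of Cimmino [9, 11]:
$$v_{k+1}=\sum_i\delta_iP_{H_i}v_k,\qquad \delta_i>0,\quad\sum_i\delta_i=1. \tag{1.2}$$
For countably many closed convex sets with a common point, iterations of this kind converge weakly (see Combettes [10]). Norm convergence is known under additional geometric conditions, such as an interior point of the intersection or bounded regularity of the family [2, 10]. Reich and Zalas [18] proved it for countably many subspaces. Borodin and Kopecká [5] proved it for remote projections under a uniform quasi-symmetry condition. For general convex sets it fails, as Bauschke, Matoušková and Reich [3] deduced from the example of Hundal [13]; see also Bauschke and Tung [4].

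For the variational inequality, Censor, Gibali and Reich [7] modified the extragradient method of Korpelevich [15] so that its second projection is onto a half-space. In $E$, their step $x\mapsto Ux$ reads
$$\begin{cases}y(x)=\Pi_CJ^{-1}(Jx-\tau f(x)),\\ Q(x)=\{w\in E:\langle w-y(x),Jx-\tau f(x)-Jy(x)\rangle\le0\},\\ Ux=\Pi_{Q(x)}J^{-1}\big(Jx-\tau f(y(x))\big).\end{cases} \tag{1.3}$$
Chidume and Nnakwe [8] combined this step with the countable average of Kohsaka and Takahashi [14]:
$$v_{k+1}=J^{-1}\big(\beta Jv_k+(1-\beta)JS_\delta Uv_k\big),\qquad S_\delta=J^{-1}\sum_{i=1}^\infty\delta_i\big(\gamma_iJ+(1-\gamma_i)JT_i\big). \tag{1.4}$$
Here $\beta,\gamma_i\in(0,1)$, and the weights $\delta_i$ are as in (1.2). They obtained the following result, in which $\alpha$ is the constant of Lemma 3.1.

**Theorem 1.1** (Chidume and Nnakwe [8, Theorem 4.5]) *Let $f$ be monotone and $K$-Lipschitz, and let $0<\tau<\alpha/K$. Let $T_i:E\to E$ be relatively nonexpansive maps with a common fixed point in $\mathrm{VI}(f,C)$. If $J$ is weakly sequentially continuous, then the sequence (1.4) converges weakly to such a point.*

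The weights are arbitrary in this theorem. The usual remedies for weak convergence change the iteration, by adding an anchor term or a hybrid projection. We ask instead:

*Can a choice of the constant weights $\delta_i$, with nothing else changed, make (1.4) converge in norm?*

We have not found this question in the literature, even for (1.2). We answer it for $T_i=\Pi_{H_i}$, under two conditions: a point of the relative interior of $\mathrm{VI}(f,C)$ satisfies $g_i<0$ for every $i$, and a small residual $\|x-y(x)\|$ forces a small distance to $\mathrm{VI}(f,C)$ on bounded sets. The answer is then yes, and most weights, in the sense of Baire category, will do.

In a separable Hilbert space, one dense $G_\delta$ set of weights serves all starting points (Theorem 4.7). In $E$, if $U$ is continuous, each starting point has a dense $G_\delta$ set of good weights (Theorem 4.6). When $f=0$ and $C=E$, the conditions reduce to strict feasibility, and a suitable $\beta$ and $\delta$ also bring the limit arbitrarily near the generalized projection of $v_1$ onto the solution set (Theorem 4.8). Theorem 4.10 shows that "most weights" cannot be replaced by "all weights".

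## 2 Methods

Section 3 collects the tools, Sect. 4 contains the results, and Sect. 5 compares them with earlier work.

The main idea is easiest to see for finitely many half-spaces in a Hilbert space. The projection of $v_1$ onto their intersection is $u=v_1-\sum\lambda_i^*a_i$, where $\lambda_i^*\ge0$ and $\lambda_i^*g_i(u)=0$. An iterate of (1.2) has the form $v_N=v_1-\sum\lambda_ia_i$ with $\lambda_i\ge0$. Regard $\lambda_i^*$ as a budget. If no budget is exceeded, and every constraint with unspent budget holds at $v_N$, then
$$\|v_N-u\|^2=\sum_i(\lambda_i^*-\lambda_i)g_i(v_N)\le0 .$$
We use Brouwer's theorem to find constant weights that achieve this approximately. For the category argument, finitely many weights are prescribed in advance, so the budgets must also adapt to the multipliers that these weights produce.

Keeping account of multipliers goes back to Hildreth [12] and Bregman [6], whose algorithms use them to correct the steps. Here they occur only in the proof. Estimate (4.11) is the interior point argument of Moreau [16]. The comparison with a resolvent in Sect. 4.3 follows ideas of Passty [17] and of Solodov and Svaiter [21]. The Gaussian curve in Sect. 4.5 is taken from Bauschke and Tung [4].

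## 3 Preliminaries

The map $J:E\to E^*$ is a norm-preserving bijection, and $J$ and $J^{-1}$ are uniformly continuous on bounded sets. Let $\phi(x,y)=\|x\|^2-2\langle x,Jy\rangle+\|y\|^2$. The following properties are immediate from the definition.

- ($P_1$) $(\|x\|-\|y\|)^2\le\phi(x,y)\le(\|x\|+\|y\|)^2$.
- ($P_2$) $\phi(u,x)=\phi(u,z)+\phi(z,x)+2\langle z-u,Jx-Jz\rangle$.
- ($P_3$) The function $\xi\mapsto\phi(u,J^{-1}\xi)$ is continuous and convex on $E^*$.
- ($P_4$) $\phi(x,y)+\phi(y,x)=2\langle x-y,Jx-Jy\rangle$.

**Lemma 3.1** (Xu [22]; see [8, Lemma 3.10]) *There is $\alpha\in(0,1]$ such that $\phi(x,y)\ge\alpha\|x-y\|^2$ for all $x,y\in E$. Hence $\langle x-y,Jx-Jy\rangle\ge\alpha\|x-y\|^2$.*

In a Hilbert space we take $\alpha=1$.

**Lemma 3.2** (Alber [1]) *Let $P\subset E$ be nonempty, closed and convex. The function $\phi(\cdot,x)$ has a unique minimizer $\Pi_Px$ on $P$. A point $z\in P$ equals $\Pi_Px$ if and only if $\langle w-z,Jx-Jz\rangle\le0$ for all $w\in P$. Moreover, $\phi(u,\Pi_Px)\le\phi(u,x)$ for $u\in P$.*

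These two lemmas give $\alpha\|\Pi_Px-\Pi_Px'\|\le\|Jx-Jx'\|$, so $\Pi_P$ is continuous. Write $d(x,P)$ for the norm distance and put $D_P(x)=\phi(\Pi_Px,x)$. The function $D_P$ is continuous. By Lemma 3.1 and ($P_4$),
$$\alpha\,d(x,P)^2\le D_P(x)\le2\,d(x,P)\big(2\|x\|+d(x,P)\big). \tag{3.1}$$

**Lemma 3.3** (Chidume and Nnakwe [8, Lemma 4.2], with Lemma 3.1) *Let $f$ be monotone and $K$-Lipschitz, and let $0<\tau<\alpha/K$. For $x\in E$ and $u\in\mathrm{VI}(f,C)$,*
$$\phi(u,Ux)\le\phi(u,x)-(\alpha-\tau K)\big(\|x-y(x)\|^2+\|Ux-y(x)\|^2\big).$$

This lemma does not use weak continuity of $J$. Below, $g^+=\max\{g,0\}$.

**Lemma 3.4** *We have $J\Pi_{H_i}x=Jx-\ell_i(x)a_i$ with a continuous function $\ell_i\ge0$. For $u\in H_i$,*
$$\phi(u,x)-\phi(u,\Pi_{H_i}x)\ge\alpha\,g_i^+(x)^2+2|g_i(u)|\,\ell_i(x).$$

*Proof* Let $z=\Pi_{H_i}x$. By Lemma 3.2, $Jx-Jz$ is normal to $H_i$ at $z$. It therefore equals $\ell_i(x)a_i$, where $\ell_i(x)=\|Jx-Jz\|$ and $\ell_i(x)g_i(z)=0$. Now apply ($P_2$), Lemma 3.1 and the bound $\|x-z\|\ge g_i^+(x)$. □

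The last tool is a standard approximate form of Farkas' lemma.

**Lemma 3.5** *Let $X\subset E$ be weakly compact and convex, with $X\cap\bigcap_iH_i\ne\emptyset$. Let $g_0$ be a continuous affine function that is nonpositive on this intersection, and let $\eta>0$. Then there is a finitely supported sequence $\lambda_i\ge0$ such that*
$$\max_{x\in X}\Big(g_0(x)-\sum_{i\ge1}\lambda_ig_i(x)\Big)<\eta .$$

*Proof* By weak compactness, $\{x\in X:g_0(x)\ge\eta\}$ misses $H_1\cap\dots\cap H_p$ for some $p$. So the compact convex image of $X$ under $(g_0,\dots,g_p)$ misses $[\eta,\infty)\times(-\infty,0]^p$. Strict separation gives $\lambda_0,\dots,\lambda_p\ge0$ with
$$\max_X\Big(\lambda_0g_0-\sum_{i=1}^p\lambda_ig_i\Big)<\lambda_0\eta.$$
Evaluation at a point of $X\cap\bigcap_iH_i$ shows that $\lambda_0\neq0$. Divide by $\lambda_0$. □

## 4 Main results

### 4.1 The algorithm and its weights

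Fix $\beta,\gamma_i\in(0,1)$, and put
$$c_i=(1-\beta)(1-\gamma_i),\qquad M=\mathrm{VI}(f,C),\qquad\mathcal V=M\cap\bigcap_{i\ge1}H_i .$$
Let $|\delta|$ denote the $l_1$ norm. We use three sets of weights, each with the $l_1$ metric:
$$\Sigma=\{\delta\ge0:|\delta|\le1\},\qquad\overline\Delta=\{\delta\ge0:|\delta|=1\},\qquad\Delta=\{\delta\in\overline\Delta:\delta_i>0\text{ for all }i\}.$$
The space $\overline\Delta$ is complete, and $\Delta$ is a dense $G_\delta$ subset of it.

**Algorithm 1** Choose $v_1\in E$ and $\delta\in\Delta$, and generate $\{v_k\}$ by (1.3) and (1.4) with $T_i=\Pi_{H_i}$.

Our conditions are the following.

- $C_1$: The map $f$ is monotone and $K$-Lipschitz on $E$, and $0<\tau<\alpha/K$.
- $C_2$: There is a point $u^0$ in the relative interior of $M$ such that $g_i(u^0)<0$ for every $i$.
- $C_3$: If $\{x_j\}$ is bounded and $x_j-y(x_j)\to0$, then $d(x_j,M)\to0$.

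Under $C_1$, the set $M$ is closed and convex. The relative interior in $C_2$ is taken in the closed affine hull. Thus, if $L$ is the closed linear span of $M-u^0$, there is $\rho>0$ such that
$$u^0+h\in M\qquad\text{whenever }h\in L,\ \|h\|\le\rho. \tag{4.1}$$
We allow $\inf_i|g_i(u^0)|=0$, so $\mathcal V$ need not have interior points, even relative to $M$. Conditions $C_1$ and $C_2$ are in force throughout Sects. 4.1–4.3.

It will be useful to replace $U$ by other maps. For $A:E\to E$, write $e(u,x)=\phi(u,x)-\phi(u,Ax)$.

**Definition 4.1** A map $A:E\to E$ is *admissible* if it is continuous and satisfies the following.

(a) $e(u,x)\ge0$ for all $u\in M$ and $x\in E$.

(b) If $\{x_j\}$ is bounded, $u_j\in M$ and $e(u_j,x_j)\to0$, then $x_j-Ax_j\to0$ and $d(x_j,M)\to0$.

By Lemma 3.3, $U$ always satisfies (a). It is admissible if it is continuous and $C_3$ holds.

Let $A$ satisfy (a). For $\delta\in\Sigma$, define $W_\delta$ by
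$$JW_\delta x=Jx-(1-\beta)(Jx-JAx)-\sum_ic_i\delta_i\ell_i(Ax)a_i, \tag{4.2}$$
and put $v_k^\delta=W_\delta^{k-1}v_1$. For $A=U$ and $\delta\in\Delta$, this is the sequence of Algorithm 1.

The right side of (4.2) is a convex combination of $Jx$, $JAx$ and the points $J\Pi_{H_i}Ax$. Their coefficients are $\beta$, $1-\beta-\sum c_i\delta_i$ and $c_i\delta_i$, respectively. Suppose that $u\in M$ and that $u\in H_i$ whenever $\delta_i>0$. Then ($P_3$) and Lemma 3.4 give
$$\phi(u,x)-\phi(u,W_\delta x)\ge(1-\beta)e(u,x)+\sum_ic_i\delta_i\Big(\alpha\,g_i^+(Ax)^2+2|g_i(u)|\,\ell_i(Ax)\Big). \tag{4.3}$$

Given $v_1$, set
$$r=\phi(u^0,v_1),\qquad R=\|u^0\|+\sqrt r,\qquad\Omega=\{x:\phi(u^0,x)\le r\}.$$
By ($P_1$), $\|x\|\le R$ on $\Omega$. The set $\Omega$ is invariant under $A$ and under $\Pi_P$ for every closed convex $P\ni u^0$. Hence $\ell_i\le2R$ on $\Omega$, which justifies the series above. By (4.3), $\Omega$ is also invariant under $W_\delta$. Moreover,
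$$\|JW_\delta x-JW_{\delta'}x\|\le2R\,|\delta-\delta'|,\qquad x\in\Omega. \tag{4.4}$$
The series in (4.2) converges uniformly on bounded sets. So, if $A$ is continuous, then $v_k^\delta$ depends continuously on $(\delta,v_1)$ for each $k$.

**Lemma 4.2** *Let $A$ satisfy (a). If $u\in\mathcal V$ and $k\ge N$, then $\alpha\|v_k^\delta-u\|^2\le\phi(u,v_N^\delta)$. Consequently, $\{v_k^\delta\}$ converges strongly to a point of $\mathcal V$ if and only if $\inf_kD_{\mathcal V}(v_k^\delta)=0$.*

*Proof* The inequality follows from (4.3) and Lemma 3.1. If the infimum is zero, the choice $u=\Pi_{\mathcal V}v_N^\delta$ shows that the sequence is Cauchy and that its limit lies in $\mathcal V$. The converse follows from the continuity of $D_{\mathcal V}$. □

The next lemma says that constraints whose weights stay away from zero are nearly satisfied at all late times.

**Lemma 4.3** *Let $A$ be admissible. Suppose that $\delta^j\to\delta$ in $\Sigma$, that $\delta$ is finitely supported, and that $N_j\to\infty$. Put $P=M\cap\bigcap_{\delta_i>0}H_i$. Then $D_P\big(v_{N_j}^{\delta^j}\big)\to0$.*

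*Proof* Fix $\varepsilon>0$. We first show that there is $\kappa>0$ such that
$$D_P(W_\delta x)\le D_P(x)-\kappa\qquad\text{whenever }x\in\Omega,\ D_P(x)\ge\varepsilon. \tag{4.5}$$
By (4.3) with $u=\Pi_Px$, the difference $D_P(x)-D_P(W_\delta x)$ is at least the right side of (4.3), which is nonnegative. If (4.5) fails, this difference tends to zero along a sequence $x_l\in\Omega$ with $D_P(x_l)\ge\varepsilon$. Property (b) then gives points $x_l'\in M$ such that $x_l'-x_l\to0$ and $g_i^+(x_l')\to0$ whenever $\delta_i>0$. Put
$$s_l=\max_{\delta_i>0}\frac{g_i^+(x_l')}{|g_i(u^0)|},$$
with $s_l=0$ if $\delta=0$. Then $s_l\to0$, and $(1-s_l)x_l'+s_lu^0\in P$ for large $l$. Thus $d(x_l,P)\to0$. By (3.1), this contradicts $D_P(x_l)\ge\varepsilon$.

For $x,x'\in\Omega$,
$$D_P(x')-D_P(x)\le\phi(\Pi_Px,x')-\phi(\Pi_Px,x)\le4R\|Jx'-Jx\|.$$
By (4.4), for all large $j$ we therefore have $D_P(W_{\delta^j}x)\le D_P(W_\delta x)+\min\{\varepsilon,\kappa/2\}$ on $\Omega$. For such $j$, the numbers $d_k=D_P(v_k^{\delta^j})$ satisfy $d_1\le r$ and
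$$d_{k+1}\le d_k-\kappa/2\ \text{ if }d_k\ge\varepsilon,\qquad d_{k+1}\le2\varepsilon\ \text{ if }d_k<\varepsilon .$$
Hence $d_k\le2\varepsilon$ for all $k\ge2+2r/\kappa$, uniformly in these $j$. □

### 4.2 Strong convergence in Banach spaces

The following lemma is the main step. It steers the iterates towards $\mathcal V$ by an arbitrarily small change of the weights.

**Lemma 4.4** *Let $A$ be admissible, and let $n\ge0$, $m\ge1$, $\eta>0$ and $\sigma\in(0,1)$. Let $\delta^0\in\Sigma$ satisfy $\delta_i^0>0$ exactly when $i\le n$. Put*
$$\mathcal N=\{(1-|w|)\delta^0+w:\ w\ge0,\ |w|\le\sigma\},\qquad q_N^\delta=(1-\beta)\sum_{k=m}^{N-1}\big(Jv_k^\delta-JAv_k^\delta\big).$$
*Suppose that, for all $\delta\in\mathcal N$, $N>m$ and $h\in L$,*
$$\|Jv_m^\delta-Jv_m^{\delta^0}\|\le\eta,\qquad|\langle h,q_N^\delta\rangle|\le\eta\|h\|. \tag{4.6}$$
*Then there are $\delta\in\mathcal N$, $N>m$ and $\mu\in[0,\infty)^n$ such that*
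$$\Big\|v_N^\delta-\Pi_{\mathcal V}J^{-1}\Big(Jv_m^{\delta^0}-\sum_{i\le n}\mu_ia_i\Big)\Big\|\le\sqrt{\eta/\alpha}+4\eta/\alpha .$$

*Proof* **Step 1: the budgets.** Let
$$Z=\prod_{i\le n}\Big[0,\frac r{2|g_i(u^0)|}\Big],\qquad X=\{x\in M:\|x\|\le R\}.$$
If $n=0$, then $Z$ is a single point. For $\mu\in Z$, define
$$\xi(\mu)=Jv_m^{\delta^0}-\sum_{i\le n}\mu_ia_i,\qquad u(\mu)=\Pi_{\mathcal V}J^{-1}\xi(\mu),\qquad\nu(\mu)=\xi(\mu)-Ju(\mu).$$
These maps are continuous. By Lemma 3.2, the affine function $\langle\,\cdot-u(\mu),\nu(\mu)\rangle$ is nonpositive on $\mathcal V$, so Lemma 3.5 applies to it on $X$. Since $X$ is bounded, the multipliers obtained for one $\mu$ also work in a neighbourhood of $\mu$.

Cover the compact set $Z$ by finitely many such neighbourhoods, and combine the multipliers by a partition of unity. This gives $p>n$ and a continuous map $\lambda^*:Z\to[0,\infty)^p$ such that
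$$\langle x-u(\mu),\nu(\mu)\rangle\le\eta+\sum_{i\le p}\lambda_i^*(\mu)g_i(x),\qquad x\in X,\ \mu\in Z. \tag{4.7}$$

**Step 2: the weights.** Put $I=\{n+1,\dots,p\}$ and $\theta=\sigma/p$. For $w\in[0,\theta]^I$, extended by zero, let $\delta(w)=(1-|w|)\delta^0+w\in\mathcal N$. Fix $N>m$ and define
$$\lambda_i(w)=c_i\,\delta_i(w)\sum_{k=m}^{N-1}\ell_i\big(Av_k^{\delta(w)}\big),\qquad i\le p.$$
These functions are continuous. Summing (4.3) with $u=u^0$ gives $2|g_i(u^0)|\lambda_i(w)\le r$. Hence $\mu(w):=(\lambda_i(w))_{i\le n}$ belongs to $Z$.

By Brouwer's theorem, the continuous self-map of $[0,\theta]^I$ with coordinates
$$w\mapsto\min\Big\{\theta,\ \big(w_i+\lambda_i^*(\mu(w))-\lambda_i(w)\big)^+\Big\}$$
has a fixed point $w^N$. Write $\mu$, $\lambda_i$ and $\lambda_i^*$ for the values at this point. If $\lambda_i>\lambda_i^*$ for some $i\in I$, then $w_i^N=0$. This forces $\lambda_i=0$, a contradiction. If $\lambda_i<\lambda_i^*$, then $w_i^N=\theta$. Thus, for $i\in I$,
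$$\lambda_i\le\lambda_i^*,\qquad\text{with equality unless }w_i^N=\theta. \tag{4.8}$$

**Step 3: the time.** Along a subsequence $N\to\infty$, the points $w^N$ converge to some $w^\infty$ and the set $I^+=\{i\in I:w_i^N=\theta\}$ is constant. The support of $\delta(w^\infty)$ contains $\{1,\dots,n\}\cup I^+$. Apply Lemma 4.3, and let $P$ be the set appearing there.

By Lemma 3.1 and the uniform continuity of $J$ on bounded sets, we can fix $N$ in the subsequence so that the following holds. With $\delta=\delta(w^N)$, $v=v_N^\delta$ and $z=\Pi_Pv$,
$$\|z-v\|\le\eta,\qquad\|Jz-Jv\|\le\eta,\qquad g_i(z)\le0\ \text{ for }i\in\{1,\dots,n\}\cup I^+. \tag{4.9}$$
Also $z\in M\cap\Omega\subset X$.

**Step 4: the estimate.** Put $u=u(\mu)$. Summing (4.2) from $m$ to $N-1$ gives
$$Jv-Ju=\nu(\mu)-\sum_{i\in I}\lambda_ia_i+\big(Jv_m^\delta-Jv_m^{\delta^0}\big)-q_N^\delta .$$
Pair this identity with $z-u$, which belongs to $L$. Since $u\in\mathcal V$, we have $\langle z-u,a_i\rangle=g_i(z)-g_i(u)\ge g_i(z)$. Hence (4.6) and (4.7) give
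$$\langle z-u,Jv-Ju\rangle\le\eta+2\eta\|z-u\|+\sum_{i\le n}\lambda_i^*g_i(z)+\sum_{i\in I}(\lambda_i^*-\lambda_i)g_i(z). \tag{4.10}$$
Both sums are nonpositive, by (4.8) and (4.9). Therefore
$$\alpha\|z-u\|^2\le\langle z-u,Jz-Ju\rangle\le\eta+3\eta\|z-u\| .$$
It follows that $\|z-u\|\le\sqrt{\eta/\alpha}+3\eta/\alpha$. Since $\|v-z\|\le\eta\le\eta/\alpha$, the lemma is proved. □

**Proposition 4.5** *Let $A$ be admissible and $v_1\in E$. The weights $\delta\in\Delta$ for which $\{v_k^\delta\}$ converges strongly to a point of $\mathcal V$ form a dense $G_\delta$ subset of $\Delta$.*

*Proof* By Lemma 4.2, the set in question is the intersection of $\Delta$ with the sets
$$\mathcal O_j=\{\delta\in\overline\Delta:\ D_{\mathcal V}(v_N^\delta)<1/j\text{ for some }N\},\qquad j\ge1.$$
These are open in $\overline\Delta$. By Baire's theorem, it is enough to show that each of them meets every nonempty open set $\mathcal O\subset\overline\Delta$.

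Let $\eta>0$, and put
$$\Phi=\inf\{\phi(u^0,v_k^\delta):\delta\in\mathcal O,\ k\ge1\}.$$
For some $m$, the open set
$$\mathcal O'=\{\delta\in\mathcal O:\phi(u^0,v_m^\delta)<\Phi+2\rho\eta\}$$
is nonempty. It contains a point $\delta^0$ whose support has the form $\{1,\dots,n\}$. Choose $\sigma$ so small that $\mathcal N\subset\mathcal O'$ and that the first inequality in (4.6) holds on $\mathcal N$.

We verify the second inequality. If $h\in L$ and $\|h\|\le\rho$, then (4.1) and (a) give
$$0\le e(u^0+h,x)=e(u^0,x)-2\langle h,Jx-JAx\rangle .$$
Consequently,
$$|\langle h,Jx-JAx\rangle|\le\frac{\|h\|}{2\rho}\,e(u^0,x),\qquad h\in L,\ x\in E. \tag{4.11}$$
For $\delta\in\mathcal N$ and $N>m$, inequality (4.3) and the definition of $\Phi$ give
$$(1-\beta)\sum_{k=m}^{N-1}e(u^0,v_k^\delta)\le\phi(u^0,v_m^\delta)-\phi(u^0,v_N^\delta)<2\rho\eta .$$
Together with (4.11), this proves (4.6).

Lemma 4.4 now provides $\delta\in\mathcal O$ and $N$ with $d(v_N^\delta,\mathcal V)\le\sqrt{\eta/\alpha}+4\eta/\alpha$. Since $\|v_N^\delta\|\le R$, inequality (3.1) shows that $\delta\in\mathcal O_j$ if $\eta$ was chosen small enough. □

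**Theorem 4.6** *Let $E$ be a uniformly smooth and 2-uniformly convex real Banach space. Assume $C_1$–$C_3$, and suppose that $U$ is continuous.*

(i) *For every $v_1\in E$, the weights for which Algorithm 1 converges strongly to a point of $\mathcal V$ form a dense $G_\delta$ subset of $\Delta$.*

(ii) *If $E$ is separable, there is a dense $G_\delta$ set of weights, each of which gives strong convergence to a point of $\mathcal V$ from a dense $G_\delta$ set of starting points.*

*Proof* The map $U$ is admissible, so (i) is Proposition 4.5. For (ii), intersect the sets in (i) over a countable dense set of starting points. For $\delta$ in this intersection, the set $\{v_1:\inf_kD_{\mathcal V}(v_k^\delta)=0\}$ is dense. It is a $G_\delta$ set by continuity, and Lemma 4.2 applies. □

*Remark 1* Condition $C_3$ holds and $U$ is continuous in each of the following cases.

- $f=0$ and $C$ is any closed convex set. Then $M=C$ and $Ux=y(x)=\Pi_Cx$.
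- $C=E$ and $f(x)=B(x-\bar x)$, where $B$ is a bounded monotone linear operator with closed range. Then $M=\bar x+\ker B$ and $Ux=J^{-1}(Jx-\tau f(y(x)))$. If $\{x_j\}$ is bounded and $x_j-y(x_j)\to0$, then $\tau f(x_j)=Jx_j-Jy(x_j)\to0$. The open mapping theorem gives $d(x_j,M)\to0$.

In general $U$ is discontinuous. For $E=\mathbb R$, $C=[0,\infty)$, $f(x)=x-1$ and $\tau=1/2$, we have $Ux=0$ for $x<-1$, whereas $U(-1)=-1/2$.

### 4.3 Hilbert spaces: one set of weights for all starting points

In a Hilbert space we can dispense with the continuity of $U$ and treat all starting points at once.

**Theorem 4.7** *Let $E$ be a separable real Hilbert space, and assume $C_1$–$C_3$ with $\alpha=1$. There is a dense $G_\delta$ set $\Delta_0\subset\Delta$ such that, for every $\delta\in\Delta_0$ and every $v_1\in E$, Algorithm 1 converges strongly to a point of $\mathcal V$.*

*Proof* Let $N_C$ be the normal cone operator of $C$. The operator $f+N_C$ is maximal monotone and has zero set $M$ [20]. Its resolvent $A=(\mathrm{Id}+\tau(f+N_C))^{-1}$ is firmly nonexpansive, so $e(u,x)\ge\|x-Ax\|^2$ for $u\in M$. Since $Ax=P_C(x-\tau f(Ax))$, we have
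$$\|y(x)-Ax\|\le\tau K\|x-Ax\|,\qquad\text{and hence}\qquad\|x-y(x)\|\le2\|x-Ax\|.$$
By $C_3$, the map $A$ is admissible.

For this $A$ and $\delta\in\Delta$, the map $W_\delta=\beta\,\mathrm{Id}+(1-\beta)S_\delta A$ is nonexpansive. Let $\Delta_0$ be the intersection of the sets given by Proposition 4.5 for a countable dense set of starting points. Fix $\delta\in\Delta_0$. The function $x\mapsto\inf_kd(W_\delta^kx,\mathcal V)$ is 1-Lipschitz and vanishes on a dense set. It therefore vanishes everywhere, and by Lemma 4.2 every orbit of $W_\delta$ converges strongly to a point of $\mathcal V$.

It remains to compare $U$ with $A$. Let $x,x'\in E$ and $y=y(x)$. The vector $x-\tau f(x)-y$ belongs to $N_C(y)$, and projection onto $Q(x)$ subtracts a nonnegative multiple of it. Therefore
$$\zeta:=x-Ux\in\tau(f+N_C)(y),\qquad\zeta':=x'-Ax'\in\tau(f+N_C)(Ax').$$
Monotonicity gives $\langle y-Ax',\zeta-\zeta'\rangle\ge0$, and so
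$$\begin{aligned}\|x-x'\|^2&\ge\|Ux-Ax'\|^2+2\langle Ux-y,\zeta-\zeta'\rangle+\|\zeta-\zeta'\|^2\\&\ge\|Ux-Ax'\|^2-\|Ux-y\|^2 .\end{aligned}$$

Now let $\{v_k\}$ be generated by Algorithm 1, and put $\varepsilon_k=\|Uv_k-y(v_k)\|^2$. Lemma 3.3 and (4.3), applied with $U$ in place of $A$, give $\sum_k\varepsilon_k<\infty$. Since $S_\delta$ is nonexpansive and the squared norm is convex, the last display yields
$$\|v_{k+1}-W_\delta x'\|^2\le\|v_k-x'\|^2+\varepsilon_k\qquad\text{for all }x'\in E.$$
By induction, $\|v_{m+j}-W_\delta^jv_m\|^2\le\sum_{k\ge m}\varepsilon_k$ for all $m$ and $j$. Letting $j\to\infty$ and then $m\to\infty$, we obtain $d(v_k,\mathcal V)\to0$. The conclusion follows from (3.1) and Lemma 4.2, applied to $U$. □

### 4.4 The convex feasibility problem

Let $f=0$ and $C=E$. Then $U$ is the identity, $\mathcal V=\bigcap_iH_i$, and Algorithm 1 is the relaxed Cimmino method
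$$Jv_{k+1}=Jv_k-(1-\beta)\sum_{i=1}^\infty\delta_i(1-\gamma_i)\big(Jv_k-J\Pi_{H_i}v_k\big). \tag{4.12}$$
Call the system (1.1) *strictly feasible* if some point satisfies $g_i<0$ for every $i$.

**Theorem 4.8** *Let (1.1) be strictly feasible, and fix $\gamma_i\in(0,1)$.*

(i) *For each $\beta\in(0,1)$ and $v_1\in E$, the sequence (4.12) converges strongly to a solution for a dense $G_\delta$ set of weights. If $E$ is a separable Hilbert space, this set can be chosen independently of $v_1$.*

(ii) *For each $v_1\in E$ and $\varepsilon>0$, there are $\beta\in(0,1)$ and $\delta\in\Delta$ such that (4.12) converges strongly to a solution $v^*$ with $\|v^*-\Pi_{\mathcal V}v_1\|<\varepsilon$.*

*Proof* Conditions $C_1$–$C_3$ hold with $M=E$, so (i) follows from Theorems 4.6 and 4.7.

For (ii), put $u=\Pi_{\mathcal V}v_1$. Apply Lemma 4.4 with $A=\mathrm{Id}$, $\beta=\sigma=1/2$, $n=0$, $\delta^0=0$ and $m=1$. Condition (4.6) holds for every $\eta>0$. Taking $\eta$ small, we obtain $\delta'\in\Sigma$ and $N$ such that
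$$\phi(u,v_N^{\delta'})<\alpha\varepsilon^2. \tag{4.13}$$
By continuity, we may assume that $\delta'\ne0$.

The iteration (4.12) depends on $\beta$ and $\delta$ only through $(1-\beta)\delta$. Hence the parameters $\beta=1-|\delta'|/2$ and $\delta'/|\delta'|\in\overline\Delta$ generate the same sequence. For this $\beta$, inequality (4.13) persists for all weights near $\delta'/|\delta'|$. By (i), one of these weights belongs to $\Delta$ and gives strong convergence. Lemma 4.2 shows that its limit satisfies $\|v^*-u\|<\varepsilon$. □

Strict feasibility is a property of the description of $\mathcal V$, and it can always be arranged.

**Corollary 4.9** *Let (1.1) be any consistent system. Replace each inequality $g_i\le0$ by the inequalities $g_i\le1/l$, $l\ge1$, and enumerate the new system in any order. Then the conclusions of Theorem 4.8 hold for the new system, whose solution set is still $\mathcal V$.*

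*Proof* The two systems have the same solutions, and every solution satisfies all the new inequalities strictly. □

### 4.5 Exceptional weights

**Theorem 4.10** *Let $E=l_2$, and fix $\beta,\gamma_i\in(0,1)$. Say that $\delta\in\Delta$ fails for a system if some sequence (4.12) converges weakly but not strongly.*

(i) *There is a strictly feasible system for which the weights that fail are dense in $\Delta$.*

(ii) *Every $\delta\in\Delta$ fails for some strictly feasible system.*

*Proof* Weak convergence always holds, since (4.12) iterates an averaged nonexpansive map with a fixed point. We construct sequences that are not Cauchy.

Let $(e_k)_{k\ge0}$ be the standard basis. As in [4], the curve
$$\psi(t)=e^{-t^2}\sum_{k\ge0}\sqrt{2^k/k!}\;t^ke_k$$
satisfies $\langle\psi(s),\psi(t)\rangle=e^{-(s-t)^2}$. For $n\ge0$, put
$$t_n=\sum_{j=1}^n\frac1j,\qquad\rho_n=\exp\Big(-\sum_{j=1}^n\frac1{j^2}\Big),\qquad x_n=\rho_n\psi(t_n).$$
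Then $t_n\to\infty$, and $\rho_n$ decreases from $1$ to a limit $\rho_\infty>0$. For $n\ge1$, define
$$H_n=\{x:\langle x,x_{n-1}-x_n\rangle\le0\}.$$
The numbers $\langle x_0,x_n\rangle=\rho_ne^{-t_n^2}$ decrease strictly, so $-x_0$ satisfies every inequality strictly. For $l\ge n$ and $s=t_l-t_n\ge0$,
$$\langle x_l,x_{n-1}-x_n\rangle=\rho_l\rho_{n-1}\big(e^{-(s+1/n)^2}-e^{-s^2-1/n^2}\big)\le0,$$
with equality if $l=n$. Hence the segment $[x_{n-1},x_n]$ lies in $H_j$ for $j<n$, and $P_{H_n}$ maps it to $x_n$. Also $\|x_{n-1}-x_n\|^2=\rho_{n-1}^2-\rho_n^2\le1$.

Let $w_n>0$ satisfy $\sum w_n\le1$ and
$$w_{n+1}\le\tfrac12\,4^{-n}w_n\qquad\text{for all large }n. \tag{4.14}$$
Consider the nonexpansive maps
$$G=\mathrm{Id}-\sum_{j\ge1}w_j(\mathrm{Id}-P_{H_j}),\qquad G_n=\mathrm{Id}-\sum_{j\le n}w_j(\mathrm{Id}-P_{H_j}).$$
By the properties of the segment,
$$G_n^kx_{n-1}=x_n+(1-w_n)^k(x_{n-1}-x_n).$$
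For large $n$ and $\|x\|\le1$, we have $\|Gx-G_nx\|\le\sum_{j>n}w_j\le4^{-n}w_n$. Taking $k_n=\lceil n/w_n\rceil\le2n/w_n$, we obtain
$$\|G^{k_n}x_{n-1}-x_n\|\le e^{-n}+2n4^{-n}.$$

Choose $m$ so large that this holds for all $n>m$ and that the sum of the right sides over $n>m$ is less than $\rho_\infty/2$. Since $G$ is nonexpansive,
$$\|G^{k_{m+1}+\dots+k_n}x_m-x_n\|<\rho_\infty/2,\qquad n>m.$$
On the other hand, $\lim_{l\to\infty}\|x_l-x_n\|\ge\sqrt2\,\rho_\infty$ for every $n$. Thus the orbit of $x_m$ under $G$ is not Cauchy.

For (i), the map in (4.12) is $G$ with $w_n=c_n\delta_n$. The weights for which (4.14) holds are dense in $\Delta$. Indeed, one can keep a long initial segment of any given weight sequence, continue it with sufficiently small terms, and normalize.

For (ii), choose $i_1<i_2<\cdots$ so that $w_n=c_{i_n}\delta_{i_n}$ satisfies (4.14). Put $H_n$ in position $i_n$, and fill the other positions with $\{x:\langle x,x_0\rangle\le1\}$. The point $-x_0$ remains strictly feasible. The added half-space contains the unit ball, which is invariant under $G$. So (4.12) again produces the orbit of $x_m$ under $G$. □

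## 5 Discussion

Theorems 4.6 and 4.8 apply, under their stated conditions, in $l_p$ and $L_p$ for $1<p\le2$. Contrary to [8, Remark 1], the normalized duality map of $l_p$ is not weakly sequentially continuous when $p\ne2$. Indeed, $e_1+e_n\rightharpoonup e_1$, while
$$J(e_1+e_n)=2^{(2-p)/p}(e_1^*+e_n^*)\rightharpoonup2^{(2-p)/p}Je_1 .$$
So Theorem 1.1 does not cover these spaces.

As a concrete case, let $f=0$, let $C\subset l_p$ be a closed affine subspace containing a sequence with all coordinates positive, and let $H_i=\{x:x_i\ge0\}$. From any given starting point, generic weights make Algorithm 1 converge in norm to a nonnegative element of $C$, although the positive cone has empty interior.

- Compared with Theorem 1.1, Theorems 4.6 and 4.7 give strong convergence for the same iteration, and Theorem 4.6 removes weak continuity of $J$. In exchange, they require half-spaces, conditions $C_2$ and $C_3$, and generic weights. Theorem 4.6 also requires $U$ to be continuous.
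- The norm convergence theorems in [2, 5, 10, 18] rely on interior points, regularity, compactness or symmetry of the family. Theorem 4.8 needs only strict feasibility. By Theorem 4.10, its conclusion cannot be derived from any criterion that is independent of the weights.
- Generic convergence theorems, such as those of Reich and Zaslavski [19], typically perturb the operator within a large space of maps. Here the sets, the projections and the solution set are fixed, and only the scalar weights vary.
- Theorem 4.8(ii) has content already for a full-dimensional polyhedron in $\mathbb R^d$, whose inequalities may be listed with repetitions. Suitable constant parameters bring Cimmino's limit arbitrarily near the nearest feasible point, without the correction steps of [6, 12].

The proofs give neither a formula for good weights nor a rate of convergence. Theorem 4.10(ii) shows that good weights must depend on the system. We do not know whether Theorem 4.8(i) holds for every consistent system without the rewriting in Corollary 4.9. Nor do we know whether, outside Hilbert spaces, one weight sequence can always serve all starting points.

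## 6 Conclusion

For countably many linear inequalities, the constant weights in the Krasnoselskii-type subgradient extragradient algorithm can decide whether convergence takes place in norm. Under $C_1$–$C_3$, generic weights give strong convergence from every point of a separable Hilbert space. If $U$ is also continuous, they give strong convergence from any prescribed point of a uniformly smooth and 2-uniformly convex space. The exceptional weights can nevertheless be dense.
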